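\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rg}{\mathrm{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Social Welfare in Bandits: Exact Minimax Rates\\ and the Cost of an Unknown Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-mean regret of a bandit algorithm compares the best mean reward with the power mean of the rewards that successive users can expect. Nash regret is the case $p=0$. For $k$ arms with $\sigma$-sub-Gaussian rewards and non-negative means, the known upper and lower bounds differ by logarithmic factors and by unspecified functions of $p$.

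We remove both gaps. With $q=\max\{-p,1/2\}$, the leading term of the minimax regret over $T$ rounds is $\sigma q^{-2}\big(\sum_{j\le k}(k/j)^q/T\big)^{1/2}$, up to universal constants, for all $p\le1$. This is $\sigma\sqrt{k/T}$ for Nash regret and $\sigma\sqrt{k\log k/T}$ for $p=-1$. We also determine the rate when $T$ is unknown, and it can be strictly larger: at $p=-1$ it is $\sigma\sqrt{k/T}\,\log k$. Finally, for rewards in $[0,1]$ and fixed $p<-1$, we show that the minimax regret is of order $\min\{1,\sqrt{k/T}+k^{|p|}/T\}$. This improves the best previous bound, $\widetilde O(\sqrt{k^{|p|}/T})$, by a polynomial factor.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner chooses one of $k$ arms in each of $T$ rounds and observes a random reward. Write $\mu_i$ for the mean of arm $i$, $\mu^*$ for the largest mean, and $I_t$ for the arm chosen in round $t$. When each round serves a different person, the numbers $\E[\mu_{I_t}]$ form a profile of utilities, and their average says little about those who are served worst. \citet{barman} therefore compared $\mu^*$ with the geometric mean of this profile, which defines Nash regret. \citet{krishna} replaced the geometric mean by the power mean of order $p\le1$, which defines $p$-mean regret.

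\citet{source} treated sub-Gaussian rewards with non-negative means. Their algorithm, Welfarist-UCB, has leading regret term $O(\sigma\sqrt{k\log k\log T/T})$ for $p\ge0$ and $O(\sigma\max\{1,|p|\}k^{(|p|+1)/2}\sqrt{\log T/T})$ for $p<0$. The strongest later result we know of is due to \citet{hare}. For fixed $p=-q<0$, their algorithm UCB-HARE has regret
\begin{equation}\label{eq:hare}
\widetilde O_q\Big(\sigma\sqrt{\frac{K_q\log k}{T}}+\frac{\mu^*K_q\log k}{T}\Big),\qquad K_q=\sum_{j=1}^k(k/j)^q,
\end{equation}
where $\widetilde O_q$ hides further logarithms and a function of $q$. They also prove the lower bound $\Omega_q(\sigma\sqrt{k^{\max\{1,q\}}/T})$.

These results identify the exponent of $k$. They leave open which logarithms are necessary, how the regret depends on $p$, whether knowing $T$ helps, and whether the factor $k^{|p|/2}$ is needed in the original model with rewards in $[0,1]$. We answer these four questions.

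\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
Reference & $p\in[0,1]$ & $p\in(-1,0)$ & $p=-1$ & $p<-1$\\
\midrule
\citet{source}, upper & $\sqrt{k\log k\log T}$ & $\sqrt{k^{|p|+1}\log T}$ & $k\sqrt{\log T}$ & $\sqrt{k^{|p|+1}\log T}$\\
\citet{hare}, upper & -- & $\widetilde O(\sqrt{k\log k})$ & $\widetilde O(\sqrt k\log k)$ & $\widetilde O(\sqrt{k^{|p|}\log k})$\\
Best previous lower bound & $\sqrt k$ & $\sqrt k$ & $\sqrt k$ & $\sqrt{k^{|p|}}$\\
\midrule
This paper, $T$ known & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$ & $\Theta(\sqrt{k\log k})$ & $\Theta(\sqrt{k^{|p|}})$\\
This paper, $T$ unknown & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$ & $\Theta(\sqrt k\log k)$ & $\Theta(\sqrt{k^{|p|}})$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\sigma/\sqrt T$ in the worst-case $p$-mean regret, for sub-Gaussian rewards and fixed $p$. Theorems~\ref{thm:upper}--\ref{thm:anytime} also give the dependence on $p$.}
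\label{tab:results}
\end{table}

\begin{enumerate}
\item We give an algorithm, Welfarist-MOSS, and a lower bound whose leading terms agree up to a \emph{universal} constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The explicit $\log k$ and all hidden logarithms in \eqref{eq:hare} can be removed. The logarithm inside $K_1\asymp k\log k$ cannot.

\item We determine the leading term for algorithms that do not know $T$, again up to a universal constant (Theorem~\ref{thm:anytime}). At $p=-1$ such algorithms must lose a factor $\sqrt{\log k}$. A single algorithm that knows neither $T$ nor $p$ attains the unknown-horizon rate for every fixed $p$.

\item For rewards in $[0,1]$ and fixed $p<-1$, we determine the minimax regret for all $k$ and $T$ (Theorem~\ref{thm:bounded}). Its leading term is the classical $\sqrt{k/T}$.
\end{enumerate}
Table~\ref{tab:results} compares the rates. Appendix~\ref{app:related} discusses related work and the origin of the techniques we borrow.

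\section{Preliminaries}

There are $k\ge2$ arms. A pull of arm $i$ returns an independent reward $X$ with mean $\mu_i\ge0$ and $\E\exp(\lambda(X-\mu_i))\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$. The learner knows $\sigma>0$ and may randomize. We fix an optimal arm $i^*$ and assume $\mu^*>0$, since otherwise there is no regret. For $p\le1$, the $p$-mean regret is
\[
\Rg^p_T=\mu^*-M_p\big(\E[\mu_{I_1}],\dots,\E[\mu_{I_T}]\big),\qquad M_p(x)=\Big(\frac1T\sum_{t=1}^Tx_t^p\Big)^{1/p}.
\]
Here $M_0$ is the geometric mean, and $M_p$ is extended by continuity to vectors with a zero entry. The power mean is nondecreasing in $p$ and in each coordinate, and it is concave in $x$ for $p\le1$.

The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants. A subscript $p$ or $q$ permits dependence on that parameter. Throughout,
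\[
q=\max\{-p,\tfrac12\},\qquad K_q=\sum_{j=1}^k\Big(\frac kj\Big)^q,\qquad \Lambda_q=k^{q/2}\sum_{j=1}^kj^{-(1+q)/2}.
\]
We have $k\le K_q\le\Lambda_q^2$, $K_{1/2}\le2k$ and $\Lambda_{1/2}\le4\sqrt k$. For $q\ge2$ we have $K_q\asymp\Lambda_q^2\asymp k^q$. Put $L=\lfloor\log_2k\rfloor$ and $a_\ell(q)=\sqrt{2^\ell(k/2^\ell)^q}$. Grouping terms dyadically gives
\begin{equation}\label{eq:dyadic}
K_q\asymp\sum_{\ell=0}^La_\ell(q)^2,\qquad\Lambda_q\asymp\sum_{\ell=0}^La_\ell(q)\qquad\text{for }q\in[\tfrac12,2].
\end{equation}

\section{Algorithm and Results}

Our base routine is the anytime form of MOSS \citep{moss,degenne}. On a set of $j$ arms, it first pulls each arm once. At its own $t$-th step, $t>j$, it pulls an arm maximizing
\[
\widehat\mu_{i,s}+2\sigma\sqrt{\log^+(t/(js))/s},
\]
where $s$ is the number of times it has pulled arm $i$, $\widehat\mu_{i,s}$ is the average of those rewards, and $\log^+=\max\{\log,0\}$.

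Algorithm~\ref{alg} takes an integer $Q\ge2$ and a \emph{budget rule}, which assigns to every $n$ non-negative integers $b_0(n),\dots,b_L(n)$ with sum at most $n$. We set $\eps=1/(2Q)$ and $C_1=10^6$. The universal integer $C_0$ is fixed in the proof of Lemma~\ref{lem:duel}. Each epoch mostly plays an \emph{incumbent} arm. A search block, placed at a random position in the epoch, selects the next incumbent. The algorithm is defined for all $t\ge1$ and is stopped after round $T$.

\begin{algorithm}[t]
\caption{Welfarist-MOSS}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $J_{-1}$ uniformly from $[k]$. Initialize one global copy of MOSS on all $k$ arms.
\FOR{epochs $e=0,1,2,\dots$}
\STATE Set $n=n_e=C_0Q2^e$ and $\theta_e=160Q\sigma\sqrt{k/n}$. The epoch lasts $9Qn$ rounds.
\STATE Draw $U$ uniformly from $\{0,\dots,6Qn-1\}$. Pull $J_{e-1}$ for $U$ rounds.
\STATE \texttt{Phase I} ($n$ slots): resume the global MOSS for $n$ more pulls. Let $Y$ be their average reward, and let $A_e$ be the arm of a uniformly chosen one of these pulls.
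\STATE \texttt{Phase II} ($2Qn$ slots):
\IF{$n\ge4Qk$ and $Y\ge2\theta_e$}
\STATE \emph{Accept}: pull $A_e$ in every slot and set $J_e=A_e$.
\ELSE
\STATE Run \textsc{Scout} with probability $\eps$ and \textsc{Duel} otherwise. Let $J_e$ be the output.
\ENDIF
\STATE Pull $J_{e-1}$ for the rest of the epoch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Phase I (Global search):} This phase finds a nearly optimal arm once $n$ is large enough to examine all $k$ arms. The acceptance test detects when that has happened.

\paragraph{Phase II (Local search):} Until then, two routines search among fewer arms, using fresh samples.

\textsc{Scout.} For each level $\ell$ with $b_\ell=b_\ell(n)\ge1$, draw a uniformly random set $S_\ell$ of $2^\ell$ arms and run a new copy of MOSS on it for $b_\ell$ pulls. Let $Y_\ell$ be the average reward of this run, and let $\beta_\ell=4\sigma\sqrt{2^\ell/b_\ell}$. Select the run maximizing $Y_\ell-\beta_\ell$ and output the arm of a uniformly chosen pull from it. Arm~1 fills any unused slots, and is the output if all budgets vanish.

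\textsc{Duel.} Draw a uniformly random ordered pair $(i,j)$ of distinct arms. Pull $i$ and then $j$, each $Qn$ times, obtaining rewards $X_{i,s}$ and $X_{j,s}$. Draw independent standard normal variables $\xi_s$. Output $i$ if $\sum_{s\le Qn}(X_{i,s}-X_{j,s}+\sigma\xi_s)>0$, and $j$ otherwise.

\paragraph{Tunings:} We use three choices of the parameters.
\begin{itemize}
\item \emph{Anytime.} Take $Q=1+\lceil q\rceil$ and $b_\ell(n)=\lfloor w_\ell n\rfloor$, where $w_\ell\propto a_\ell(\min\{q,2\})$ and $\sum_\ell w_\ell=1$.
\item \emph{Fixed-horizon.} For $q>2$, use the anytime tuning. For $q\le2$, keep the same $Q$ and take
\[
b_\ell(n)=\Big\lfloor\frac{F_\ell(n,16C_1)+F_\ell(n,16C_1T/K_q)}8\Big\rfloor,\qquad F_\ell(n,h)=\min\Big\{2^\ell h,\frac{n^2}{2^\ell h}\Big\}.
\]
This is a budget rule because summing two geometric series gives $\sum_\ell F_\ell(n,h)\le4n$.
\item \emph{Oblivious.} Take $Q=2$ and $b_\ell(n)=\lfloor w_\ell n\rfloor$, where $5w_\ell=(\ell+1)^{-2}+(L+1-\ell)^{-2}+(L+1)^{-1}$. This uses neither $T$ nor $p$.
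\end{itemize}

\begin{theorem}[$p$-mean regret of Welfarist-MOSS]\label{thm:upper}
For all $p\le1$, $k\ge2$, $T\ge1$ and every instance, the fixed-horizon tuning satisfies
\[
\Rg_T^p\le C\Big(\frac\sigma{q^2}\sqrt{\frac{K_q}T}+\frac{q\mu^*K_q}T\Big).
\]
In particular, the Nash regret is at most $C(\sigma\sqrt{k/T}+\mu^*k/T)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $p\le1$, $k\ge2$, $T\ge1$, $B>0$ and every algorithm, some instance with means in $[0,B]$ has
\[
\Rg_T^p\ge c\min\Big\{\frac Bq,\ \frac\sigma{q^2}\sqrt{\frac{K_q}T}+\frac{BK_q}{qT}\Big\}.
\]
\end{theorem}

\begin{remark}[The minimax rate]
Consider instances with means in $[0,B]$. Once $T\ge K_q\max\{q^6B^2/\sigma^2,\sigma^2/B^2\}$, the minimax regret is $\asymp\sigma q^{-2}\sqrt{K_q/T}$, uniformly in $p$. For fixed $p$ and \emph{all} $k,T,\sigma,B$, it is
\[
\Theta_p\big(\min\{B,\ \sigma\sqrt{K_q/T}+BK_q/T\}\big).
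\]
Thus a term proportional to $\mu^*/T$ is unavoidable. Such terms are suppressed in the theorem statements of \citet{source}.
\end{remark}

\begin{theorem}[Unknown horizon]\label{thm:anytime}
Let $p\le1$ and $k\ge2$.
\begin{enumerate}
\item[(a)] For every $T$ and every instance, the anytime tuning satisfies
\[
\Rg_T^p\le C\Big(\frac{\sigma\Lambda_q}{q^2\sqrt T}+\frac{q\mu^*\Lambda_q^2}T\Big).
\]
The oblivious tuning satisfies the same bound with $C_p$ in place of $C$.
\item[(b)] For every $B>0$ and every algorithm that does not depend on $T$,
\[
\limsup_{T\to\infty}\ \sqrt T\,\sup\Rg_T^p\ \ge\ c\,\sigma\Lambda_q/q^2,
\]
where the supremum is over Gaussian instances with variance $\sigma^2$ and means in $[0,B]$.
\end{enumerate}
\end{theorem}

\begin{remark}[The value of knowing $T$]
By \eqref{eq:dyadic}, for $q\le2$ the two rates are the $\ell_2$ and $\ell_1$ norms of the same geometric sequence. Their ratio is $\Lambda_q/\sqrt{K_q}\asymp\sqrt{\min\{\log k,1/|q-1|\}}$. Hence no doubling trick can preserve the minimax rate at $p=-1$, although one does for average regret.
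\end{remark}

\begin{theorem}[Bounded rewards]\label{thm:bounded}
Fix $p<-1$. For all $k\ge2$ and $T\ge1$, the minimax $p$-mean regret over instances with rewards in $[0,1]$ is $\Theta_p\big(\min\{1,\sqrt{k/T}+k^{|p|}/T\}\big)$. It is attained by an algorithm that knows neither $T$ nor $p$.
\end{theorem}

\begin{remark}[Comparison with UCB-HARE]
For $T\ge k^{2|p|-1}$, Theorem~\ref{thm:bounded} improves \eqref{eq:hare} by a factor of order at least $k^{(|p|-1)/2}$. This is consistent with the sub-Gaussian lower bounds. They use noisy arms of mean zero, and such arms do not exist when rewards are non-negative.
\end{remark}

\section{Proof Techniques}

This section derives Theorems~\ref{thm:upper}--\ref{thm:anytime} from a few lemmas. Appendix~\ref{app:proofs} proves these lemmas and Theorem~\ref{thm:bounded}. Write
\[
r_t=\E[\mu_{I_t}]/\mu^*,\qquad\kappa=\sigma/\mu^*,\qquad v=\max\{1,\kappa^2\},\qquad t_0=9C_0Q^2,
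\]
so that $t_0$ is the length of epoch $0$. We call level $\ell$ \emph{ready at $n$} if $b_\ell(n)\ge C_12^\ell v$.

\begin{lemma}[Per-round guarantees]\label{lem:round}
For every $Q\ge2$ and every budget rule, the following hold.
\begin{enumerate}
\item[(i)] For all $t$ and $T$, we have $1-r_t\le CQ^2(\kappa\sqrt{k/t}+k/t)$ and $\sum_{t\le T}(1-r_t)\le CQ^2(\kappa\sqrt{kT}+k)$.
\item[(ii)] For all $t$, we have $kr_t\ge(1-\eps)^4\big(1+c_1\min\{1,\sqrt t/\kappa\}\one\{t>t_0\}\big)$, where $c_1\in(0,1)$ is universal.
\item[(iii)] Suppose each level $\ell$ is ready at all $n\ge\bar n_\ell$, where $\bar n_\ell\ge1$. Then there is a number $\tau$ such that $r_t\ge1/(64Q)$ for $t>\tau$ and, for every $u>0$,
\[
\sum_{t\le\tau}r_t^{-u}\le CQ^2(64Q)^u\sum_{\ell=0}^L\bar n_\ell\,(k/2^\ell)^u.
\]
\end{enumerate}
\end{lemma}

The three parts come from the global search, the duel and the scouts, respectively. Part (iii) determines the dependence on $k$. Part (ii) is needed for large $q$, where losing a constant factor in $r_t$ would cost a factor exponential in $q$.

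\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:anytime}(a)}

Since $p\ge-q$, it suffices to bound $z=\Rg_T^{-q}/\mu^*$. Let $\phi(r)=(r^{-q}-1)/q$, so that $\phi(1-z)=\frac1T\sum_{t\le T}\phi(r_t)$. We have $\phi(1)=0$, $\phi'(1)=-1$ and $\phi''\ge q$ on $(0,1]$. Hence $\phi(1-z)\ge z+qz^2/2$. Convexity also gives $\phi(r)\le r^{-q-1}(1-r)$.

By Lemma~\ref{lem:round}(i), there is $t_1=CQ^6kv$ such that $r_t\ge1-\eps$ for $t>t_1$. Splitting the sum at $t_1$ gives
\begin{equation}\label{eq:master}
z+\frac q2z^2\le\frac1{qT}\sum_{t\le t_1}r_t^{-q}+\frac{CQ^2}{(1-\eps)^{q+1}}\Big(\kappa\sqrt{\frac kT}+\frac kT\Big).
\end{equation}
When $Q=1+\lceil q\rceil$, we have $Q\le4q$ and $(1-\eps)^{q+1}\ge(1-\eps)^Q\ge1/2$. By Lemma~\ref{lem:round}(iii),
\begin{equation}\label{eq:early}
\sum_{t\le t_1}r_t^{-u}\le CQ^6(64Q)^u\Big(kv+\sum_\ell\bar n_\ell(k/2^\ell)^u\Big).
\end{equation}
For budgets $\lfloor w_\ell n\rfloor$ we may take $\bar n_\ell=2C_12^\ell v/w_\ell$, and then
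\begin{equation}\label{eq:weights}
\sum_\ell\bar n_\ell(k/2^\ell)^u=2C_1v\sum_\ell a_\ell(u)^2/w_\ell.
\end{equation}
We will also use that, for $x,y\ge0$,
\begin{equation}\label{eq:solve}
z+qz^2/2\le x+y\quad\Longrightarrow\quad z\le\sqrt{2x/q}+y.
\end{equation}

\textbf{Case I ($q\le2$, fixed-horizon tuning).} Here $Q\le3$. If $\kappa^2>T/K_q$, then $\Rg_T^p\le\mu^*\le\sigma\sqrt{K_q/T}$ and we are done. Otherwise, put $\lambda=1$ if $\kappa\le1$ and $\lambda=T/K_q$ if $\kappa>1$. In both cases $\lambda\ge v$. Therefore $F_\ell(n,16C_1\lambda)\ge16C_12^\ell v$ for all $n\ge\bar n_\ell:=16C_12^\ell\sqrt{\lambda v}$, and level $\ell$ is ready at these $n$. By \eqref{eq:early} and \eqref{eq:dyadic},
\[
\sum_{t\le t_1}r_t^{-q}\le C\sqrt{\lambda v}\,K_q\le C\big(K_q+\kappa\sqrt{TK_q}\big).
\]
Now \eqref{eq:master} gives $z\le C(\kappa\sqrt{K_q/T}+K_q/T)$.

\textbf{Case II ($q\le2$, anytime tuning).} Here $\sum_\ell a_\ell(q)^2/w_\ell=(\sum_\ell a_\ell(q))^2\asymp\Lambda_q^2$. By \eqref{eq:early} and \eqref{eq:weights}, $\sum_{t\le t_1}r_t^{-q}\le C(1+\kappa^2)\Lambda_q^2$. Applying \eqref{eq:solve} to \eqref{eq:master} with $x=C\kappa^2\Lambda_q^2/T$ gives $z\le C(\kappa\Lambda_q/\sqrt T+\Lambda_q^2/T)$.

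\textbf{Case III ($q>2$, both tunings).} Taking $u=2$ in \eqref{eq:early} and \eqref{eq:weights} gives $\sum_{t\le t_1}r_t^{-2}\le CQ^8vk^2$. We have $(1-\eps)^{-4q}\le16$, and $1+g\ge\exp(g/2)$ for $g\in[0,1]$. So Lemma~\ref{lem:round}(ii) gives
\[
r_t^{-q}\le\begin{cases}
16k^q,&t\le t_0,\\
16k^q\exp\big(-c_1q\sqrt t/(2\kappa)\big),&t_0<t\le\kappa^2,\\
16\big(k/(1+c_1)\big)^{q-2}r_t^{-2},&t>\max\{t_0,\kappa^2\}.
\end{cases}
\]
We bound the sum over the middle range using $\int_0^\infty\exp(-a\sqrt t)\,dt=2/a^2$. This yields
\[
\sum_{t\le t_1}r_t^{-q}\le Ck^q\Big(q^2+\frac{\kappa^2}{q^2}+\frac{q^8v}{(1+c_1)^q}\Big)\le Ck^q\Big(q^2+\frac{\kappa^2}{q^2}\Big).
\]
Applying \eqref{eq:solve} to \eqref{eq:master} with $x=Ck^q\kappa^2/(q^3T)$, we obtain
\[
z\le C\Big(\frac\kappa{q^2}\sqrt{\frac{k^q}T}+\frac{qk^q}T+q^2\kappa\sqrt{\frac kT}+\frac{q^2k}T\Big).
\]
The first two terms absorb the last two, because $k^{q-1}\ge2^{q-1}\ge cq^8$. Since $k^q\le K_q\le\Lambda_q^2$, both bounds follow.

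\textbf{Case IV (oblivious tuning).} Keeping one of the three terms of $w_\ell$, we have
\[
\sum_\ell\frac{a_\ell(q)^2}{w_\ell}\le\begin{cases}
5k\sum_{j\ge0}(j+1)^22^{-j(1-q)},&q<1,\\
5k(L+1)^2,&q=1,\\
5k^q\sum_{j\ge0}(j+1)^22^{-j(q-1)},&q>1.
\end{cases}
\]
Each expression is at most $C_q\Lambda_q^2$. The argument of Case II now applies with constants depending on $q$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider $k$ instances, where in the $i$-th one arm $i$ has mean $\mu$ and the others have mean $0$. Let $\Pb_i$ be its law, and put $\bar r_t=\frac1k\sum_i\Pb_i(I_t=i)$. By concavity of $M_p$, one of these instances has
\begin{equation}\label{eq:avg}
\Rg_T^p\ge\mu\big(1-M_p(\bar r_1,\dots,\bar r_T)\big).
\end{equation}

\begin{lemma}[Success grows at most linearly]\label{lem:linear}
For deterministic rewards, $k\bar r_t\le t$. For Gaussian rewards with variance $\sigma^2$, $\sqrt{k\bar r_t}\le1+\mu\sqrt t/\sigma$.
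\end{lemma}

\begin{lemma}[Welfare of a linear profile]\label{lem:profile}
Let $D\ge1$ be an integer. If $k\bar r_t\le(1+\frac1{8q})\lceil t/D\rceil$ for all $t\le T$, then $1-M_p(\bar r_1,\dots,\bar r_T)\ge\frac cq\min\{1,DK_q/T\}$.
\end{lemma}

Deterministic rewards with $\mu=B$ and $D=1$ give
\begin{equation}\label{eq:lbdet}
\Rg_T^p\ge\frac{cB}q\min\{1,K_q/T\}.
\end{equation}
This proves the theorem when $T\le K_q$. For $T>K_q$, use Gaussian rewards with $D=\lceil T/K_q\rceil\le2T/K_q$ and $\mu=\min\{B,\sigma/(20q\sqrt D)\}$. By Lemma~\ref{lem:linear},
\[
k\bar r_t\le\big(1+\tfrac1{20q}\big)^2\lceil t/D\rceil\le\big(1+\tfrac1{8q}\big)\lceil t/D\rceil.
\]
Hence some Gaussian instance has
\begin{equation}\label{eq:lbgauss}
\Rg_T^p\ge c\min\big\{B/q,\ \sigma q^{-2}\sqrt{K_q/T}\big\}.
\end{equation}
The larger of \eqref{eq:lbdet} and \eqref{eq:lbgauss} gives the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:anytime}(b)}

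An algorithm that does not know $T$ must do well at every small value of $\mu$. The next lemma shows that these values compete for the same samples. Rescale so that $\sigma=1$, and write $\bar r_{h,t}$ for $\bar r_t$ in the Gaussian family with $\mu=2^{-h}$.

\begin{lemma}[One budget for all scales]\label{lem:scales}
For every algorithm there are non-negative functions $u_h(t)$, $h=0,1,\dots$, nondecreasing in $t$, such that for all $t\ge1$,
\[
k\bar r_{h,t}\le3(1+u_h(t))\qquad\text{and}\qquad\sum_{h\ge0}4^hu_h(t)\le7(t-1).
\]
\end{lemma}

If $q=1/2$, $q\ge2$ or $k<16$, then $\Lambda_q\asymp\sqrt{K_q}$ and \eqref{eq:lbgauss} suffices. So let $p=-q$ with $q\in(1/2,2)$, and let $k\ge16$. We may assume that the limit superior is finite. Let $G$ be any larger number, and put $T_h=\lceil4G^24^h\rceil$.

For all $h$ from some $h_0$ on, we have $2^{-h}\le B$, and the worst-case regret at time $T_h$ is at most $G/\sqrt{T_h}\le2^{-h}/2$. By \eqref{eq:avg}, $M_{-q}(\bar r_{h,1},\dots,\bar r_{h,T_h})\ge1/2$. Enlarging $h_0$ if necessary, we get
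\begin{equation}\label{eq:costh}
\sum_{t\le T_h}\bar r_{h,t}^{-q}\le4T_h\le20G^24^h.
\end{equation}
Moreover, some $t\le T_h$ has $\bar r_{h,t}\ge1/2$, and for this $t$ we have $u_h(t)\ge k/6-1\ge2^{L-4}$. In the rest of the proof, $\ell$ ranges over $0,\dots,L-4$. The times $t_{h,\ell}=\min\{t:u_h(t)\ge2^\ell\}$ therefore lie in $[2,T_h]$.

If $t<t_{h,\ell}$, then $\bar r_{h,t}\le6\cdot2^\ell/k$. Using the least such $\ell$ and summing a geometric series gives $\sum_{\ell:\,t<t_{h,\ell}}(k/2^\ell)^q\le C\bar r_{h,t}^{-q}$. We sum this over $t\le T_h$ and use \eqref{eq:costh} and $t_{h,\ell}-1\ge t_{h,\ell}/2$ to obtain
\begin{equation}\label{eq:cs1}
\sum_\ell4^{-h}t_{h,\ell}\,(k/2^\ell)^q\le CG^2\qquad\text{for all }h\ge h_0.
\end{equation}

Next, $\sum_\ell2^\ell\one\{t_{h,\ell}\le t\}\le2u_h(t)$. For any $H\ge h_0$, Lemma~\ref{lem:scales} thus gives
\[
\sum_{h=h_0}^H\sum_\ell4^h2^\ell\one\{t_{h,\ell}\le t\}\le14t.
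\]
Divide by $t(t+1)$ and sum over $t\le2T_H$. Since $\sum_{t=s}^{2T_H}\frac1{t(t+1)}\ge\frac1{2s}$ for $s\le T_H$, we find
\[
\sum_{h=h_0}^H\sum_\ell\frac{4^h2^\ell}{t_{h,\ell}}\le28\log(2T_H+1)=(28\log4+o(1))H\qquad\text{as }H\to\infty.
\]
So some $h\ge h_0$ has $\sum_\ell4^h2^\ell/t_{h,\ell}\le40$. For this $h$, the Cauchy--Schwarz inequality and \eqref{eq:cs1} give $\big(\sum_{\ell\le L-4}a_\ell(q)\big)^2\le CG^2$. Consecutive terms $a_\ell(q)$ differ by a factor of at most $\sqrt2$, so restoring the last four terms changes the sum by at most a constant factor. By \eqref{eq:dyadic}, $G\ge c\Lambda_q$.\qed

\section{Conclusion}

For sub-Gaussian rewards, the leading term of the minimax $p$-mean regret is $\sigma q^{-2}\sqrt{K_q/T}$ when the horizon is known and $\sigma q^{-2}\Lambda_q/\sqrt T$ when it is not. For rewards in $[0,1]$, the polynomial cost of strong fairness appears only at order $1/T$. Two things remain open. The $1/T$ terms in Theorems~\ref{thm:upper} and~\ref{thm:lower} match for fixed $p$ but differ by a factor $q^2$. Also, our numerical constants are large and we have run no experiments, so it remains to find a practical algorithm with these guarantees.

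\appendix

\section{Related Works}\label{app:related}

\paragraph{Welfare in bandits.} The closest work is \citet{hare}. UCB-HARE explores a random ordering of the arms at harmonic rates, and interleaves these pulls with pulls of an anchor arm certified by a lower confidence bound. We take from it the ideas of searching a few arms first and of protecting exploration with an incumbent. The quantity $K_q$ already appears in its upper bound. That paper also applies the classical family with one good arm, and the averaging step \eqref{eq:avg}, to negative power means. Switching regimes through a data-dependent test follows \citet{barman} and \citet{source}. Our additions are the budget rules, the duel, the per-round analysis without a union bound over time, the lower bound in terms of the whole sum $K_q$, and the argument across scales for unknown horizons.

\paragraph{Subsampling and MOSS.} \citet{zhu}, building on \citet{hadiji}, run MOSS on random subsets of geometrically varying sizes. \citet{katz} choose among random subsets by lower confidence bounds. Recommending a uniformly chosen past pull goes back to \citet{pure}. Lemma~\ref{lem:moss} is a version of the known guarantee for anytime MOSS \citep{degenne}. We include a proof, based on the peeling argument in \citet[Chapter~9]{book}, to make the additive term explicit.

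\paragraph{Other related work.} Nash regret for linear bandits is studied by \citet{sawarni} and \citet{linear}. \citet{ghosh} takes the geometric mean along each trajectory before taking expectations, which is a different objective from ours.

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Supporting Lemmas}

Give the global MOSS, and each epoch's local search (the coin, \textsc{Scout} and \textsc{Duel}), their own independent rewards and random bits. This does not change the law of the algorithm. Each local search is then defined even when it is not executed, and it is independent of Phase I. The offsets $U$ are independent of the incumbents and of the arms pulled in the slots of the search blocks.

Consider a fixed range of $n$ consecutive steps of any adaptive rule. Let $Y$ be the average reward and $\bar\mu$ the average mean of the pulled arms. Each arm has variance at most $\sigma^2$, and martingale differences are orthogonal, so
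\begin{equation}\label{eq:noise}
\E(Y-\bar\mu)^2\le\sigma^2/n.
\end{equation}
Put $d_e=\mu^*-\E[\mu_{A_e}]$, so that $n_ed_e$ is the expected regret of Phase I in epoch $e$. Let $\alpha_e$ be the acceptance probability, and put $\delta_e=d_e+(1-\alpha_e)\mu^*$.

\begin{lemma}[Acceptance test]\label{lem:gate}
(a) Let $F$ be a random arm independent of Phase I of epoch $e$. Let $F'=A_e$ on acceptance and $F'=F$ otherwise. Then $\E[\mu_{F'}]\ge(1-\eps)\E[\mu_F]$ and $\mu^*-\E[\mu_{F'}]\le\delta_e$.

(b) For every $e$, we have $\sum_{f\le e}n_f\delta_f\le CQ(\sigma\sqrt{kn_e}+k\mu^*)$.
\end{lemma}

\begin{proof}
The global MOSS makes fewer than $2n_e$ pulls in epochs $0,\dots,e$. By Lemma~\ref{lem:moss},
\begin{equation}\label{eq:global}
\sum_{f\le e}n_fd_f\le40\sigma\sqrt{kn_e}+k\mu^*.
\end{equation}
(a) Since $0\le\mu_{A_e}\le\mu^*$, independence gives
\[
\E[\mu_{F'}]\ge(\alpha_e\mu^*-d_e)_++(1-\alpha_e)\E[\mu_F].
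\]
This implies the second claim, and also the first when $\alpha_e\le\eps$. Suppose $\alpha_e>\eps$. Then $n_e\ge4Qk$. Also $\mu^*>\theta_e$, for otherwise \eqref{eq:noise} would give $\alpha_e\le\Pb(Y-\bar\mu\ge\theta_e)\le\sigma^2/(n_e\theta_e^2)\le\eps$. By \eqref{eq:global}, $d_e\le(\theta_e+\mu^*)/(4Q)\le\eps\mu^*$. Hence $\alpha_e\mu^*-d_e\ge(\alpha_e-\eps)\E[\mu_F]$, and the first claim follows.

(b) If $n_e\ge4Qk$ and $\mu^*>4\theta_e$, then rejection implies $\mu^*-Y>\mu^*/2$. In that case Markov's inequality and \eqref{eq:noise} give
\[
(1-\alpha_e)\mu^*\le2\E|\mu^*-Y|\le2d_e+2\sigma/\sqrt{n_e}.
\]
So in all cases $\delta_e\le3d_e+4\theta_e+\mu^*\one\{n_e<4Qk\}$. Multiply by $n_e$ and sum over epochs, using \eqref{eq:global} and the geometric growth of $n_e$.
\end{proof}

\begin{lemma}[Scout]\label{lem:scout}
If level $\ell$ is ready at $n$, the output of \textsc{Scout} has expected mean at least $2^\ell\mu^*/(4k)$.
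\end{lemma}

\begin{proof}
We have $i^*\in S_\ell$ with probability $2^\ell/k$. Condition on any choice of the sets for which this holds. Let $\bar\mu_h$ be the average mean of the arms pulled at level $h$. By \eqref{eq:noise} and Chebyshev's inequality, $\Pb(|Y_h-\bar\mu_h|>\beta_h)\le2^{-h}/16$. So with probability at least $7/8$, every level that is run satisfies $|Y_h-\bar\mu_h|\le\beta_h$.

Readiness gives $\beta_\ell\le\mu^*/16$. Together with Lemma~\ref{lem:moss}, it also gives $\E[\mu^*-\bar\mu_\ell]\le(25/\sqrt{C_1}+1/C_1)\mu^*\le\mu^*/16$. By Markov's inequality, $\bar\mu_\ell\ge3\mu^*/4$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. The selected level $h$ then satisfies
\[
\bar\mu_h\ge Y_h-\beta_h\ge Y_\ell-\beta_\ell\ge\bar\mu_\ell-2\beta_\ell\ge\mu^*/2.
\]
Given the runs, the output has expected mean $\bar\mu_h$. All other outcomes contribute non-negatively.
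\end{proof}

\begin{lemma}[Duel]\label{lem:duel}
If $C_0$ is large enough and $n\ge C_0Q$, the output of \textsc{Duel} has expected mean at least $(1-\eps)\big(1+c_0\min\{1,\sqrt{Qn}/\kappa\}\big)\mu^*/k$, where $c_0\in(0,1)$ is universal.
\end{lemma}

\begin{proof}
Put $N=Qn\ge C_0Q^2$. The pair contains $i^*$ with probability $2/k$. Condition on the pair being $\{i^*,j\}$, and let $\Delta=\mu^*-\mu_j$. By symmetry of the $\xi_s$, in either order $i^*$ is output with probability $\pi=\Pb(\sum_{s\le N}V_s>0)$, where $V_s=(X_{i^*,s}-X_{j,s})/\sigma+\xi_s$.

The $V_s$ are i.i.d.\ with mean $\Delta/\sigma$ and variance in $[1,3]$. They are $\sqrt3$-sub-Gaussian, so their third absolute central moment is at most $C$. Let $\Phi$ be the standard normal distribution function. By Lemma~\ref{lem:facts}(a), for a large enough universal $C_0$,
\[
\pi\ge\Phi\Big(\frac{\Delta\sqrt N}{\sqrt3\,\sigma}\Big)-\frac C{\sqrt N}\ge\frac12+c\min\Big\{1,\frac{\Delta\sqrt N}\sigma\Big\}-\frac\eps2.
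\]
The conditional expected mean of the output is therefore
\[
\frac{\mu^*+\mu_j}2+\Big(\pi-\frac12\Big)\Delta\ge\frac{(1-\eps)\mu^*}2+\frac{\mu_j}2+c\Delta\min\Big\{1,\frac{\Delta\sqrt N}\sigma\Big\}.
\]
One of $\mu_j$ and $\Delta$ is at least $\mu^*/2$. So the last two terms sum to at least $\frac12c_0\mu^*\min\{1,\sqrt N/\kappa\}$. Multiplying by $2/k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $t$ lie in epoch $e$. If $e\ge1$, the epoch lengths give $n_e\le t\le36Qn_{e-1}$. Each given slot of the search block falls on round $t$ with probability at most $1/(6Qn_e)$. Hence round $t$ is in Phase I with probability at most $1/(6Q)\le\eps$ and in Phase II with probability at most $1/3$. It plays the incumbent with probability at least $1/2$. These events depend only on the offset.

(i) For $e\ge1$, Lemma~\ref{lem:gate}(a) bounds the expected gap of the incumbent by $\delta_{e-1}$, and that of each Phase II slot by $\delta_e$. The Phase I slots have total expected gap $n_ed_e\le n_e\delta_e$. Thus $\mu^*(1-r_t)\le\delta_{e-1}+\delta_e$. The pointwise bound now follows from Lemma~\ref{lem:gate}(b) and $n_{e-1}\ge t/(36Q)$. It is trivial for $t\le t_0$.

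For the cumulative bound, epoch $0$ contributes at most $t_0\le CQ^2$. If $T$ lies in epoch $E\ge1$, the other epochs contribute at most $27Q\sum_{e\le E}n_e\delta_e/\mu^*$. Apply Lemma~\ref{lem:gate}(b) and $n_E\le T$.

(ii) The arm in any given slot of \textsc{Duel} is uniformly distributed. By Lemma~\ref{lem:gate}(a), each Phase II slot therefore has expected mean at least $(1-\eps)^2\mu^*/k$. Put $g=\frac{c_0}6\min\{1,\sqrt t/\kappa\}\one\{t>t_0\}$. The incumbent has expected mean at least $(1-\eps)^3(1+g)\mu^*/k$. For $e=0$ this holds because $J_{-1}$ is uniform. For $e\ge1$ it follows from Lemmas~\ref{lem:gate}(a) and~\ref{lem:duel}, since the duel is chosen with probability $1-\eps$ and $Qn_{e-1}\ge t/36$. Consequently $kr_t\ge(1-\eps)^3(1-\eps+g/2)$, which proves (ii) with $c_1=c_0/12$.

(iii) Put $\tau_\ell=\max\{t_0,36Q\bar n_\ell\}\le CQ^2\bar n_\ell$ and $\tau=\max_\ell\tau_\ell$. If $t>\tau_\ell$, then level $\ell$ is ready at $n_{e-1}$. Lemmas~\ref{lem:gate}(a) and~\ref{lem:scout} then give
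\[
r_t\ge\frac12(1-\eps)\,\eps\,\frac{2^\ell}{4k}\ge\frac{2^\ell}{32Qk}.
\]
For $t>\tau$, taking $\ell=L$ gives $r_t\ge1/(64Q)$. Assign each $t\le\tau$ to the least $\ell$ with $t\le\tau_\ell$. Then $r_t\ge2^\ell/(64Qk)$. This follows from the display at level $\ell-1$ if $\ell\ge1$, and from (ii) if $\ell=0$. At most $\tau_\ell$ rounds are assigned to $\ell$, and summing proves the claim.
\end{proof}

\subsection{Proofs for the Lower Bounds}

Let $\Pb_0$ be the law when all means are zero, with the same type of rewards as the family under consideration. Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
With deterministic rewards, the runs under $\Pb_i$ and $\Pb_0$ can be coupled to agree until arm $i$ is first chosen. So $\Pb_i(I_t=i)\le\Pb_0(i\in\{I_1,\dots,I_t\})$. The right-hand sides sum to at most $t$.

With Gaussian rewards, the chain rule shows that the relative entropy of $\Pb_0$ with respect to $\Pb_i$, on the history up to the choice of $I_t$, is $\E_0[N_i(t)]\mu^2/(2\sigma^2)$. For any event $E$, relative entropy is at least $(\sqrt{\Pb_0(E)}-\sqrt{\Pb_i(E)})^2$, by data processing and the comparison with Hellinger distance. Hence
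\[
\sum_i\Big(\sqrt{\Pb_i(I_t=i)}-\sqrt{\Pb_0(I_t=i)}\Big)^2\le\frac{t\mu^2}{2\sigma^2}.
\]
Since $\sum_i\Pb_0(I_t=i)=1$, the triangle inequality in $\mathbb R^k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $y_j=\min\{1,(1+\frac1{8q})j/k\}$. By monotonicity, we may replace $\bar r_t$ by $y_{\lceil t/D\rceil}$. We may also assume $T\ge Dk$. Indeed, extending this nondecreasing sequence to length $Dk$ can only increase its power mean, and it leaves $\min\{1,DK_q/T\}=1$ unchanged. Each $y_j$ with $j\le k/2$ now occurs $D$ times and is at most $5/8$. There are at least $k/3$ such indices.

If $p>-1/2$, then $q=1/2$ and $1-M_p\ge1-M_1\ge Dk/(8T)\ge DK_q/(16T)$.

Otherwise $p=-q$. For $j\le k/2$,
\[
y_j^{-q}-1\ge\big(1-\sqrt{5/8}\big)y_j^{-q}\ge\tfrac15\exp(-1/8)\,(k/j)^q.
\]
The terms $(k/j)^q$ decrease in $j$, so those with $j\le k/2$ sum to at least $K_q/3$. Therefore $M_{-q}^{-q}\ge1+x$ with $x=\frac1{20}\min\{1,DK_q/T\}$. Finally, $1-(1+x)^{-1/q}\ge cx/q$ for $x\le1$ and $q\ge1/2$.
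\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Realize the $s$-th reward of arm $i$ as $W_i(s)-W_i(s-1)$. Under $\Pb_0$ the $W_i$ are independent standard Brownian motions. Under $\Pb_{i,h}$, the process $W_i$ has drift $2^{-h}$ instead. Let $\mathcal G^i_x$ be generated by the algorithm's random bits, the paths $W_j$ for $j\ne i$, and $W_i$ on $[0,x]$.

For each integer $s$, the events $\{N_i(t)=s\}$ and $\{N_i(t)=s,\,I_t=i\}$ depend on arm $i$ only through its first $s$ rewards. So $N_i(t)$ is a bounded stopping time for $(\mathcal G^i_x)$, and $\{I_t=i\}\in\mathcal G^i_{N_i(t)}$. Define
\[
\zeta_{i,h}=\min\big\{4^h,\ \inf\{x:|W_i(x)|=2^h\}\big\},\qquad u_h(t)=\sum_i\Pb_0\big(\zeta_{i,h}\le N_i(t)\big).
\]
Each $u_h$ is nondecreasing. Write $\zeta=\zeta_{i,h}$ and $N=N_i(t)$. The event $\{\zeta\le N\}\cup\{I_t=i,\,N<\zeta\}$ contains $\{I_t=i\}$ and belongs to $\mathcal G^i_\zeta$. By the Cameron--Martin formula and optional stopping, the density of $\Pb_{i,h}$ with respect to $\Pb_0$ on $\mathcal G^i_\zeta$ is
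\[
\exp\big(2^{-h}W_i(\zeta)-4^{-h}\zeta/2\big)\le\exp(1)<3.
\]
Thus $\Pb_{i,h}(I_t=i)\le3\Pb_0(\zeta\le N)+3\Pb_0(I_t=i)$. Summing over $i$ proves the first claim.

If $\zeta_{i,h}\le N$, then $4^h\le N+\sup_{x\le N}W_i(x)^2$. Summing a geometric series and applying Doob's $L^2$ inequality, we get
\[
\E_0\sum_h4^h\one\{\zeta_{i,h}\le N\}\le\frac43\,\E_0\Big[N+\sup_{x\le N}W_i(x)^2\Big]\le\frac{20}3\,\E_0[N].
\]
The second claim follows from $\sum_iN_i(t)=t-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

Here $q=-p>1$. The instances behind \eqref{eq:lbdet} with $B=1$ have rewards in $\{0,1\}$, and they give $\Rg^p_T\ge c_p\min\{1,k^q/T\}$. Together with $\Rg_T^p\ge\Rg_T^1$ and Lemma~\ref{lem:facts}(c), this proves the lower bound.

For the upper bound, use the oblivious tuning with $\sigma=1/2$, and make two changes inside \textsc{Scout}. Replace MOSS by Exp3 with parameter $\gamma=1/100$, and set $\beta_\ell=64\cdot2^\ell/b_\ell$. Call level $\ell$ ready if $b_\ell\ge C_1(\ell+1)2^\ell/\mu^*$.

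We first check that Lemma~\ref{lem:scout} still holds. Let $\ell$ be ready, and condition on sets with $i^*\in S_\ell$. A reward in $[0,1]$ has variance at most its mean, so \eqref{eq:noise} holds with $\mu^*$ in place of $\sigma^2$. Hence, with probability at least $7/8$, every level $h$ that is run satisfies
\[
|Y_h-\bar\mu_h|\le4\sqrt{\mu^*2^h/b_h}\le\mu^*/16+\beta_h.
\]
The best total reward of an arm in $S_\ell$ has expectation at least $b_\ell\mu^*$. So Lemma~\ref{lem:facts}(b) gives $\E[\mu^*-\bar\mu_\ell]\le\mu^*/50+100\,\ell\,2^\ell/b_\ell\le\mu^*/16$. Thus $\bar\mu_\ell\ge3\mu^*/4$ with probability at least $3/4$. Readiness also gives $\beta_\ell\le\mu^*/16$. When both events hold, the selected level $h$ has $\bar\mu_h\ge\bar\mu_\ell-2\beta_\ell-\mu^*/8\ge\mu^*/2$, as required.

The proof of Lemma~\ref{lem:round} uses the behavior of \textsc{Scout} only through Lemma~\ref{lem:scout}. It therefore applies with $\bar n_\ell=10C_1(\ell+1)^32^\ell/\mu^*$, since $w_\ell\ge(\ell+1)^{-2}/5$. Part (iii) gives
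\[
\sum_{t\le\tau}r_t^{-q}\le\frac{C_qk^q}{\mu^*}\sum_{\ell\ge0}(\ell+1)^32^{-\ell(q-1)}\le\frac{C_qk^q}{\mu^*}.
\]
For $t>\tau$ we have $r_t\ge1/128$, and hence $\phi(r_t)\le128^{q+1}(1-r_t)$. By part (i) and $\mu^*\le1$,
\[
\Rg_T^p\le\frac{\mu^*}T\sum_{t\le T}\phi(r_t)\le C_q\Big(\frac{k^q}T+\sqrt{\frac kT}\Big).
\]
The bound $\Rg_T^p\le1$ is trivial.\qed

\section{Auxiliary Lemmas}

\begin{lemma}[Standard results]\label{lem:facts}
(a) \textup{(Berry--Esseen.)} Consider $N$ i.i.d.\ variables with variance $s^2>0$ and third absolute central moment $\rho$. The distribution function of their standardized sum differs from $\Phi$ by at most $C\rho/(s^3\sqrt N)$ everywhere.

(b) \textup{\citep[Theorem~3.1]{exp3}.} Run Exp3 with parameter $\gamma\in(0,1]$ on $j$ arms, for any number of rounds and any table of rewards in $[0,1]$. Its expected total reward is at least $(1-2\gamma)G_{\max}-j\log j/\gamma$, where $G_{\max}$ is the largest total reward of a single arm.

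(c) \textup{\citep[Theorem~5.1 and its proof]{exp3}.} For all $k\ge2$, $T\ge1$ and every algorithm, some Bernoulli instance has $\Rg_T^1\ge c\min\{1,\sqrt{k/T}\}$.
\end{lemma}

\begin{lemma}[Anytime MOSS]\label{lem:moss}
Consider $j\ge1$ arms with $\sigma$-sub-Gaussian rewards, non-negative means and largest mean $\mu^\circ$. For every $n$, the first $n$ pulls of MOSS satisfy $\E\sum_{t\le n}(\mu^\circ-\mu_{I_t})\le25\sigma\sqrt{jn}+j\mu^\circ$.
\end{lemma}

\begin{proof}
Let $\psi(s,t)=2\sigma\sqrt{\log^+(t/(js))/s}$, let $i^\circ$ be a best arm, and put $Z_t=\sup_{s\ge1}(\mu^\circ-\widehat\mu_{i^\circ,s}-\psi(s,t))_+$. Centered sub-Gaussian partial sums satisfy $\Pb(\max_{s\le m}S_s\ge y)\le\exp(-y^2/(2m\sigma^2))$ for $y>0$. Fix $x>0$, and apply this on each range $2^h\le s<2^{h+1}$ with $m=2^{h+1}$ and
\[
y=2\sigma\sqrt{2^h\log^+\big(t/(j2^{h+1})\big)}+2^hx.
\]
This gives
\[
\Pb(Z_t>x)\le\sum_{h\ge0}\frac{j2^{h+1}}t\exp\Big(-\frac{2^hx^2}{4\sigma^2}\Big)\le\frac{16j\sigma^2}{tx^2}.
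\]
Integrating the minimum of this bound and $1$ gives $\E Z_t\le8\sigma\sqrt{j/t}$. So $\sum_{t\le n}\E Z_t\le16\sigma\sqrt{jn}$.

The first $j$ pulls cost at most $j\mu^\circ$. Put $\eta=\sigma\sqrt{j/n}$. If step $t\in(j,n]$ selects an arm $i$ with $s$ previous pulls, comparing its index with that of $i^\circ$ gives
\[
\mu^\circ-\mu_i\le Z_t+\eta+(\widehat\mu_{i,s}-\mu_i-\eta)_++\psi(s,n).
\]
Each pair $(i,s)$ occurs at most once. For each arm,
\begin{align*}
\sum_{s\ge1}\E(\widehat\mu_{i,s}-\mu_i-\eta)_+&\le\int_\eta^\infty\sum_{s\ge1}\exp\Big(-\frac{sx^2}{2\sigma^2}\Big)dx\le\frac{2\sigma^2}\eta,\\
\sum_{s\ge1}\psi(s,n)&\le\int_0^{n/j}\psi(s,n)\,ds=2\sigma\sqrt{2\pi n/j}.
\end{align*}
The total is at most $j\mu^\circ+(16+1+2+2\sqrt{2\pi})\sigma\sqrt{jn}\le j\mu^\circ+25\sigma\sqrt{jn}$.
\end{proof}

\end{document}
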